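# Traced Lower Bound Bayesian Networks – Outer Approximations With the Smallest Achievable Worst-Case Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Andrade and Sick showed that an ordinary Bayesian network with one extra state per node yields outer approximations of lower probabilities in prognostic inference. We extend this theorem to arbitrary evidence and general credal networks, and we square its worst-case error. If each node is independently "free" with probability equal to its degree of ignorance, their worst-case error is the probability that at least one node is free. Ours is the probability that at least two are free, divided by the lower probability of any non-prognostic evidence. Unless P = NP, no polynomial-time outer approximation has a smaller worst-case error, even at treewidth two. The method needs four propagations in one Bayesian network on the original graph, and its bounds are never looser than theirs. Under weak dependence its error is quadratic in the local ignorance, whatever the size of the network.

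## 1 INTRODUCTION

A *Bayesian network* describes a joint distribution by a directed acyclic graph and one conditional probability table (CPT) per node. Table entries are usually estimates, and often only lower bounds on them can be trusted. The mass that the lower bounds of a row leave unassigned is its *degree of ignorance*. *Inference* then asks for the least value of a posterior probability over all ways of assigning this mass. Since the problem is NP-hard, one looks for an *outer approximation*, a number that is certain not to exceed this value.

The *Lower Bound Bayesian Network* (LBBN) of [Andrade and Sick, 2009] collects the unassigned mass in an extra state $N$. It gives outer approximations on every graph, and exact bounds on binary trees. Both results concern *prognostic inference*, where the observed set contains the parents of each of its members. Andrade and Sick prove no error bound, and they leave the error under general evidence to future work.

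Let $\varepsilon_j$ be the largest degree of ignorance at node $j$. Let $K$ be a sum of independent Bernoulli variables with means $\varepsilon_j$, and put

$$\sigma=\Pr[K\ge1],\qquad \tau=\Pr[K\ge2].$$

Conditioning on the first success shows that $\tau\le\sigma^2$. For ten nodes with $\varepsilon_j=0.01$, we have $\sigma\approx0.096$ and $\tau\approx0.004$.

The state $N$ forgets where ignorance came from, and this can cost an error arbitrarily close to $\sigma$. We instead trace ignorance as long as it has a single origin. The resulting *Traced Lower Bound Bayesian Network* (TLBBN) has the original graph and at most $2s+1$ states per node, where $s$ bounds the original numbers of states. It has the following properties.

1. It gives outer approximations for any evidence. In prognostic inference they are at least as tight as those of the LBBN.
2. Its error is at most $\tau$ in prognostic inference. In general it is at most $\tau/\beta$, where $\beta$ is the lower probability of the evidence. Under weak dependence the prognostic error is $O(p\varepsilon^2)$, where $p$ is the in-degree and $\varepsilon=\max_j\varepsilon_j$.
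3. One more inference gives exact prognostic bounds on every graph, for almost all tables with sufficiently small uniform ignorance.
4. Unless P = NP, the errors $\tau$ and $\tau/\beta$ cannot be reduced by any fixed amount in polynomial time, and the order $p\varepsilon^2$ cannot be improved.

Section 2 reviews earlier work, and Section 3 defines the method. Section 4 proves the four properties and determines the cost. Section 5 compares worst-case errors on a benchmark network, and Section 6 concludes.

## 2 RELATED WORK

Lower bounds are a special case of *credal networks*, which attach a convex set of distributions to each row. Exact inference is possible in binary polytrees [Fagiuoli and Zaffalon, 1998], but it is NP-hard already in trees with one ternary variable [Mauá et al., 2014]. With unboundedly many states, approximation is hard as well [de Campos and Cozman, 2005]. If both the treewidth and the number of states are constant, there is a fully polynomial approximation scheme [Mauá et al., 2012], and it is more accurate than our method. The degree of its running time grows with both constants. Our method stays polynomial for many states at constant treewidth, and for constantly many states at logarithmic treewidth.

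Outer approximations at a cost comparable to ours include the LBBN, which builds on [Fertig and Breese, 1990], and the circuit relaxation CUB [Wijk et al., 2022]. More recent proposals use belief functions on chains [Sangalli et al., 2025] or interval-valued model counting [Liell-Cock and Staton, 2026]. We know of no earlier method with a worst-case error bound in terms of the degrees of ignorance that is matched by a hardness result.

Several ingredients are borrowed. An "unknown" state defined through minima also occurs in envelope cellular automata [Bušić et al., 2013]. Quadratic convergence for a fixed function is classical for centered forms in interval analysis [Moore, 1966], with constants that depend on the function. Gradients and linear-fractional programs were applied to credal networks in [Cozman, 1997], and [Bolt et al., 2016] use signs of sensitivities to fix optimal vertices. We compute derivatives as in [Darwiche, 2003] and measure dependence in the manner of [Dobrushin, 1968]. Our main reduction borrows from [Feige, 1998] the idea of a game with many provers, any two of which are tested against each other.

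## 3 TRACED LOWER BOUND BAYESIAN NETWORKS (TLBBN)

### 3.1 DEFINITION OF TLBBN

Let $X_1,\dots,X_n$ be in topological order. Node $j$ has a state space $S_j$ with $2\le|S_j|\le s$, and at most $p$ parents. For each parent configuration $u$ we are given lower bounds $\ell_j(x|u)\ge0$ with degree of ignorance $\eta_j(u)=1-\sum_x\ell_j(x|u)\ge0$. Thus $\varepsilon_j=\max_u\eta_j(u)$. The admissible Bayesian networks are

$$P_q(X_j=x\mid u)=\ell_j(x|u)+\eta_j(u)\,q_j(x|u),$$

where each row $q_j(\cdot|u)$ is chosen separately from a given nonempty polytope of distributions. When these polytopes are full simplices, we speak of *pure lower bounds*. This is the setting of the LBBN. Every separately specified credal network with polytopes has the general form, with $\ell_j$ given by the coordinatewise minima.

A query consists of a node $h$, a nonempty proper subset $H\subset S_h$, and evidence $e$ on other nodes. We assume $\beta=\min_qP_q(e)>0$ and seek

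$$\underline P(H|e)=\min_qP_q(X_h\in H\mid e).$$

Upper bounds follow by passing to $H^c$. Prognostic evidence is always removed first, by substituting it into the tables and deleting the observed nodes. This changes neither $P_q(H|e)$ nor the LBBN bound. Prognostic inference therefore counts as inference without evidence, with $\beta=1$.

To *mask* a parent is to replace its state by $N$. For a partly masked configuration $z$, let $\ell_j(x|z)$ be the minimum of $\ell_j(x|u)$ over all completions $u$ of $z$, and let $\eta_j(z)=1-\sum_x\ell_j(x|z)$. The LBBN gives probability $\ell_j(x|z)$ to $x$ and $\eta_j(z)$ to $N$.

The *weight* $\alpha_{jk}$ of a parent $k$ is the largest increase of $\eta_j$ caused by masking $k$, over all partly masked or unmasked configurations. For a set $A$ of parents put $\alpha_j(A)=\sum_{k\in A}\alpha_{jk}$. If $z$ results from $w$ by masking $A$, then masking one parent at a time gives

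$$\ell_j(x|z)\le\ell_j(x|w),\qquad \sum_x\big(\ell_j(x|w)-\ell_j(x|z)\big)=\eta_j(z)-\eta_j(w)\le\alpha_j(A).\tag{1}$$

In the TLBBN, node $j$ has the *plain* states $x\in S_j$, a *starred* copy $x^*$ of each, and $N$. The state $x^*$ means that the value is $x$, provided the unassigned mass of one particular node has been resolved.

Let $y$ be a configuration of the parents, with starred parents $A$ and parents $B$ in state $N$. Obtain $w$ from $y$ by erasing the stars, and obtain $z$ from $w$ by masking $A$. The CPT is

$$T_j(x|y)=\ell_j(x|z),\qquad T_j(x^*|y)=\begin{cases}\ell_j(x|w)-\ell_j(x|z)&\text{if }\alpha_j(A)>\alpha_j(B),\\0&\text{otherwise,}\end{cases}$$

and $N$ receives the remaining mass. These tables depend neither on $q$ nor on the query.

Denote the resulting distribution by $P^0$. No table creates a star unless a parent has one, so $P^0$ is the distribution of the LBBN. The starred rows matter through derivatives.

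Let $P^i_q$ be the network in which, for each plain configuration $u$ of the parents of $i$, the mass $\eta_i(u)$ is moved from $N$ to the states $a^*$ in the proportions $q_i(a|u)$. The probability of an event $D$ is linear in each single table. Hence

$$d_q(D):=\sum_i\big(P^i_q(D)-P^0(D)\big)=\sum_{i,u,a}\eta_i(u)\,q_i(a|u)\left(\frac{\partial P^0(D)}{\partial T_i(a^*|u)}-\frac{\partial P^0(D)}{\partial T_i(N|u)}\right).\tag{2}$$

Let $O$ consist of $h$ and the observed nodes. For a product $C=\prod_{j\in O}C_j$ with $C_j\subseteq S_j$, define three events by the state of every $j\in O$:

- $D_1$: the state lies in $C_j\cup C_j^*$;
- $D_2$: the state lies in $C_j\cup S_j^*$;
- $D_3$: the state lies in $C_j\cup\{N\}$.

Put

$$m_q(C)=P^0(D_1)+d_q(D_1),\qquad M_q(C)=P^0(D_3)+d_q(D_1)-d_q(D_2).$$

Both are affine in $q$. With $C^+=H\times\{e\}$ and $C^-=H^c\times\{e\}$, the TLBBN bound is

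$$L(H|e)=\min_q\frac{m_q(C^+)}{m_q(C^+)+M_q(C^-)},\qquad 0/0:=1.\tag{3}$$

### 3.2 EXAMPLE

Let $A$ and $B$ be binary roots, and let $X=A\oplus B$. The pure lower bounds for the states $0,1$ are $(0.6,0.3)$ at $A$ and $(0.5,0.4)$ at $B$. Thus $\tau=0.01$.

In the TLBBN, $X$ is $N$ if a parent is $N$. Otherwise it is the exclusive or of its parents, with a star if a parent has one. Equation (2) gives

$$m_q(X=1)=0.39+0.04\,q_A(0)+0.05\,q_A(1)+0.03\,q_B(0)+0.06\,q_B(1).$$

The constant term is the LBBN bound. Without evidence the denominator in (3) is $1$, so we minimize each row separately. Table 1 shows the results.

Table 1: Bounds on $P(X=1)$ (Example).

| LBBN | TLBBN | Exact |
|---|---|---|
| $[0.39,\,0.58]$ | $[0.46,\,0.51]$ | $[0.46,\,0.50]$ |

Now observe $X=1$ and ask for $A=1$. Then

$$m_q(C^+)=0.15+0.05\,q_A(1)+0.03\,q_B(0),\qquad M_q(C^-)=0.25+0.04\,q_A(0)+0.06\,q_B(1).$$

So $L=0.15/0.5=0.3$, which is exact. Simply conditioning the LBBN would give $0.15/0.39$, which is not a lower bound.

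## 4 MAJOR PROPERTIES OF TLBBN

We first interpret $m_q$ and $M_q$ as probabilities in one random process. The outer approximation, the error bounds and the exactness result all follow from this. We then turn to cost and optimality.

### 4.1 OUTER APPROXIMATION

**Property 1.** *For every network and query, $L(H|e)\le\underline P(H|e)$. In prognostic inference, $L(H|e)$ is at least the LBBN probability of $H$.*

*Proof.* Fix $q$. We generate the nodes in order. Each receives a value $X_j$, possibly a *flag*, and a *label* $\lambda_j\in\{0,1,\dots,n,\infty\}$. We call $1,\dots,n$ the *node labels*.

Let $u$ be the values of the parents of $j$. Obtain $z$ from $u$ by masking the parents with nonzero label. For a node label $i$, obtain $w^i$ from $u$ by masking the parents with label outside $\{0,i\}$. Say that $i$ *leads* if the parents labeled $i$ have greater total weight than those with label outside $\{0,i\}$. At most one label leads.

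For each $x\in S_j$, the outcomes with value $x$ are listed in Table 2. Their probabilities are nonnegative by (1).

Table 2: One Step of the Process.

| Flag | Label | Probability |
|---|---|---|
| no | $0$ | $\ell_j(x\mid z)$ |
| no | the leading label $i$, if there is one | $\ell_j(x\mid w^i)-\ell_j(x\mid z)$ |
| no | $\infty$ | the rest of $\ell_j(x\mid u)$ |
| yes | $j$ if all parent labels are $0$, otherwise $\infty$ | $\eta_j(u)\,q_j(x\mid u)$ |

Define two partial views of the process:

- $Z_j=X_j$ if $\lambda_j=0$, and $Z_j=N$ otherwise.
- $Y^i_j=X_j$ if $\lambda_j=0$, $Y^i_j=X_j^*$ if $\lambda_j=i$, and $Y^i_j=N$ otherwise.

Given everything generated before $j$, the probabilities in Table 2 for the value $x$ add up to $P_q(X_j=x|u)$. So $X$ has distribution $P_q$. Likewise $Z_j=x$ has conditional probability $\ell_j(x|z)$, so $Z$ has distribution $P^0$.

The parents' states in $Y^i$ determine $z$, $w^i$, and whether $i$ leads. For $j\ne i$, the conditional distribution of $Y^i_j$ is therefore the corresponding row of $T_j$. For $j=i$, no parent has label $i$, and a star arises exactly through a flag with all parents plain. Hence $Y^i$ has distribution $P^i_q$.

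Call an outcome *good* if all labels on $O$ lie in $\{0,i\}$ for some node label $i$, and *bad* otherwise. Call it *compatible* with $C$ if $Z_j\in C_j\cup\{N\}$ for all $j\in O$.

The event $Z\in D_1$ says that $X_O\in C$ and all labels on $O$ are $0$. The event $Y^i\in D_1$ says that $X_O\in C$ and all labels on $O$ lie in $\{0,i\}$. The second event contains the first, and their differences are disjoint for distinct $i$. Therefore

$$m_q(C)=\Pr[\text{good},\,X_O\in C].\tag{4}$$

The same argument gives $P^0(D_2)+d_q(D_2)=\Pr[\text{good, compatible}]$. Moreover, $P^0(D_3)=\Pr[\text{compatible}]$ and $P^0(D_1)=P^0(D_2)$. Thus

$$M_q(C)=m_q(C)+\Pr[\text{bad, compatible}].\tag{5}$$

Since $X_O\in C$ implies compatibility,

$$P^0(D_1)\le m_q(C)\le P_q(C)\le M_q(C).$$

The ratio $a/(a+b)$ is nondecreasing in $a$ and nonincreasing in $b$. So the fraction in (3) is at most $P_q(H|e)$. This also holds if its denominator vanishes, because then $P_q(C^-)=0$ and $P_q(H|e)=1$. The first claim follows.

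Without evidence, an outcome is bad exactly when $\lambda_h=\infty$, and it is then compatible with $H^c$. By (4) and (5), $m_q(H)+M_q(H^c)=1$. Hence $L(H)=\min_qm_q(H)\ge P^0(X_h\in H)$. ∎

Applying Property 1 to $H^c$ shows that our upper bounds are also at least as tight as those of the LBBN.

### 4.2 APPROXIMATION ERROR

Write $\varepsilon=\max_j\varepsilon_j$, $\alpha=\max_j\sum_k\alpha_{jk}$ and $r=|O|$.

**Property 2.** *(a) For every network and query,*

$$\underline P(H|e)-L(H|e)\le\frac{\tau}{\beta}.$$

*(b) If $\alpha<1/2$, then also*

$$\underline P(H|e)-L(H|e)\le\frac1\beta\left(\frac{rp}{1-2\alpha}+\binom r2\right)\frac{\varepsilon^2}{(1-\alpha)^2}.$$

*Both inequalities remain true with $\underline P(H|e)$ replaced by $P_q(H|e)$, for any minimizer $q$ of (3).*

Neither bound involves the number of states, and the second does not involve $n$. The last statement means that one ordinary inference in $P_q$ gives a computable enclosure of the exact lower bound.

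*Proof.* Let $q$ minimize (3). Put $a=m_q(C^+)$, $b=m_q(C^-)$ and $\rho=\Pr[\text{bad}]$. By (4), $\beta\le P_q(e)\le a+b+\rho$ and $P_q(C^-)\ge b$. By (5), $M_q(C^-)\le b+\rho$. Therefore

$$P_q(H|e)-L(H|e)\le\left(1-\frac b{a+b+\rho}\right)-\frac a{a+b+\rho}\le\frac\rho\beta.\tag{6}$$

It remains to bound $\rho$.

We show that an outcome with at most one flag is good. Before the first flag we have $z=u$ at each node, so all labels are $0$. The first flagged node $i$ receives label $i$. Suppose no other flag occurs, and consider a later node $j$ whose parents have labels in $\{0,i\}$. Then $w^i=u$.

- If $i$ leads, the third row of Table 2 has probability zero.
- If $i$ does not lead, the parents labeled $i$ have total weight zero. Then (1) gives $\ell_j(\cdot|z)=\ell_j(\cdot|u)$, and the third row again has probability zero.

By induction, all labels lie in $\{0,i\}$.

Given the past, node $j$ is flagged with probability $\eta_j(u)\le\varepsilon_j$. We may therefore generate the flags as the events $U_j<\eta_j(u)$, with independent uniform variables $U_j$. Each flag implies $U_j<\varepsilon_j$. Hence

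$$\rho\le\Pr[\text{at least two flags}]\le\tau,\tag{7}$$

which proves (a).

For (b), put $\nu=\varepsilon/(1-\alpha)$. Appendix A.1 shows by induction that, for all $j$ and $k$,

$$\Pr[\lambda_j,\lambda_k\text{ are distinct node labels}]\le\nu^2,\qquad\Pr[\lambda_j=\infty]\le\frac{p\nu^2}{1-2\alpha}.\tag{8}$$

In a bad outcome, some node of $O$ has label $\infty$, or two nodes of $O$ have distinct node labels. A union bound and (6) finish the proof. ∎

### 4.3 EXACT LOWER BOUNDS

By Property 1, the TLBBN is exact whenever the LBBN is. In particular, it is exact for prognostic inference in binary trees. It is also exact, for any evidence, if only one node is imprecise, since then $\tau=0$. We now obtain exactness on arbitrary graphs with many imprecise nodes.

Consider prognostic inference with pure lower bounds. Delete all nodes other than $h$ and its ancestors, and merge the states of $h$ into $H$ and $H^c$. This does not change $\underline P(H)$. In the reduced network write

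$$m_q(H)=c+\sum_{i,u,a}c_{iua}\,q_i(a|u).$$

Let $q^\circ$ select a state with the smallest coefficient in each row. Let $\Delta$ be the least difference between the second smallest and the smallest coefficient of a row, taken over rows with $\eta_i(u)>0$. Define

$$L^+=\min\{P_{q^\circ}(H),\;L(H)+\Delta\}.$$

**Property 3.** *We have $L(H)\le L^+\le\underline P(H)$, and $L^+=\underline P(H)$ if $\Delta\ge\tau$. For every reduced graph and Lebesgue-almost every collection $\theta$ of CPTs, there is $\varepsilon_0>0$ such that $\ell=(1-\varepsilon)\theta$ satisfies $\Delta\ge\tau$ for all $0<\varepsilon<\varepsilon_0$.*

*Proof.* Clearly $L^+\ge L(H)$. Since $P_q(H)$ is affine in each row, its minimum is attained at a vertex $q$, that is, at a choice of one state per row. Either $q$ agrees with $q^\circ$ on all rows with positive ignorance, or $P_q(H)\ge m_q(H)\ge L(H)+\Delta$. Thus $L^+\le\underline P(H)$. If $\Delta\ge\tau$, Property 2 gives $P_{q^\circ}(H)\le L(H)+\Delta$. Then $L^+=P_{q^\circ}(H)$, which is attained and hence exact.

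For a row $(i,u)$ and states $a\ne a'$, consider the network $\theta$ with this row set to a point mass. Let $g(\theta)$ be the change in the probability of $H$ when the point mass moves from $a'$ to $a$.

The polynomial $g$ does not vanish identically on the set of CPTs. To see this, choose a directed path from $i$ to $h$. Make all nodes off the path constant, with the parents of $i$ equal to $u$. Let the nodes on the path transmit whether $X_i=a$. Then $|g|=1$. So for almost every $\theta$, all of these finitely many polynomials are nonzero.

Let $q$ and $q'$ be vertices that differ only by choosing $a$ and $a'$ in that row. By (4) and (7), $0\le P_q(H)-m_q(H)\le\tau=O(\varepsilon^2)$, and likewise for $q'$. The tables of $P_q$ are $\theta+O(\varepsilon)$. Hence

$$c_{iua}-c_{iua'}=P_q(H)-P_{q'}(H)+O(\varepsilon^2)=\varepsilon g(\theta)+O(\varepsilon^2).$$

So $\Delta$ is at least a positive multiple of $\varepsilon$ for small $\varepsilon$, and it eventually exceeds $\tau$. ∎

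In the example, the query $X=0$ has $\Delta=\tau=0.01$. Thus $L^+$ also recovers the exact upper bound $0.50$ in Table 1.

### 4.4 COMPUTATIONAL COMPLEXITY

Suppose an elimination order of width $t\ge1$ is given for the moral graph, so that $p\le t$. Taking minima over one parent at a time, we build the weights and the table of a node in $O(t(2s+1)^{t+1})$ operations.

Variable elimination evaluates $P^0(D)$ by a division-free circuit of size $O(n(2s+1)^{t+1})$. One backward pass through this circuit gives all derivatives in (2), including those at zero entries [Darwiche, 2003]. Equation (3) involves four events, one for $C^+$ and three for $C^-$. The total is $O(nt(2s+1)^{t+1})$ operations.

What remains is to minimize a ratio of affine functions over a product of polytopes. Numerator and denominator are nonnegative, and the numerator vanishes whenever the denominator does. So the minimum is attained at a vertex, and the Charnes–Cooper substitution turns the problem into one linear program of polynomial size. For pure lower bounds without evidence, row minima suffice.

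There is also a *light variant*, which keeps the original state spaces. Let $f_C$ be the polynomial that expresses the probability of $C$ in terms of the table entries. The probability that $X_O\in C$ and at most one flag occurs is

$$\tilde m_q(C)=f_C(\ell)+\sum_{i,u,a}\eta_i(u)\,q_i(a|u)\,\frac{\partial f_C}{\partial\ell_i(a|u)}(\ell).$$

Put $\tilde M_q(C)=\tilde m_q(C)+1-\tilde m_q(\prod_{j\in O}S_j)$. If "bad" is read as "at least two flags", the proofs of the outer approximation and of Property 2(a) apply to these functions too. Taking the better of this bound and the LBBN bound gives the prognostic error $\tau$ at the asymptotic cost of the LBBN. The starred states are what provide the size-independent bound of Property 2(b).

### 4.5 OPTIMALITY

An *outer approximation with error $c$* returns a number in $[\underline P(H|e)-c,\ \underline P(H|e)]$.

**Property 4.** *Fix $k\ge2$ and rational $\varepsilon_1,\dots,\varepsilon_k\in(0,1]$, and let $\tau$ be the corresponding probability. Unless P = NP, there is no polynomial-time outer approximation with fixed error $c$ in any of the following cases.*

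*(a) The error is $c<\tau$. The networks have pure lower bounds, no evidence and moral treewidth two. Exactly $k$ nodes are imprecise, with degrees of ignorance $\varepsilon_1,\dots,\varepsilon_k$.*

*(b) The error is $c<\tau/\beta$, for a fixed rational $\beta\in[\tau,1]$. The networks are as in (a), but have probability intervals and one observed node, with $P_q(e)=\beta$ for all $q$.*

*(c) The error is $c<\tau/64$, and $k=2$. The networks are as in (a), but all nodes are binary and the treewidth may be logarithmic in the input size.*

*(d) The error is $c=p\varepsilon^2/1000$, for fixed $p\ge3$ and rational $0<\varepsilon\le1/p$. The networks have pure lower bounds and no evidence. Their in-degree and moral treewidth are at most $p$, all degrees of ignorance are at most $\varepsilon$, and $\alpha\le1/4$.*

The TLBBN runs in polynomial time on all four classes. So Property 2(a) is optimal including its constant, and in prognostic inference Property 2(b) is optimal up to a constant factor for $\alpha\le1/4$.

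*Proof.* We use the hardness of label cover [Arora et al., 1998; Raz, 1998]. For every $\delta>0$ there is a finite alphabet $\Sigma$ for which the following is NP-hard. Given a bipartite multigraph with a relation $R_f\subseteq\Sigma^2$ on each edge $f$, distinguish between:

- YES: some labeling of the vertices satisfies all relations;
- NO: every labeling satisfies at most a fraction $\delta$ of them.

From such an instance we build the following network.

- The root $W_0$ chooses independent uniform edges $f_{ij}$, one for each pair $1\le i<j\le k$.
- For $i=1,\dots,k$, the node $V_i$ is a deterministic child of $W_{i-1}$. It lists the left endpoint of each $f_{ij}$ with $j>i$ and the right endpoint of each $f_{ji}$ with $j<i$.
- The node $A_i$ is a child of $V_i$, with states $\Sigma^{k-1}\cup\{\bot\}$. In every row, the lower bound is $1-\varepsilon_i$ for $\bot$ and $0$ for all other states. If $A_i\ne\bot$, we say that it *answers*, giving one symbol for each listed vertex.
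- The node $W_i=(W_{i-1},A_i)$ records its two parents.

A *win* occurs if, for some $i<j$, both $A_i$ and $A_j$ answer and their symbols for $f_{ij}$ satisfy its relation. The query node $X$ is a deterministic child of $W_k$, equal to $0$ after a win and to $1$ otherwise.

The network has polynomial size because $k$ and $\Sigma$ are fixed. The bags $\{W_{i-1},V_i,A_i\}$, $\{W_{i-1},A_i,W_i\}$ and $\{W_k,X\}$, arranged in a path, show that its moral treewidth is two.

In a YES instance, let each $A_i$ spend its unassigned mass on answering according to a satisfying labeling. A win then occurs exactly when at least two nodes answer. This has probability $\tau$, so $\underline P(X=1)\le1-\tau$.

In a NO instance, it suffices to consider vertices $q$. The unassigned mass of $A_i$ then goes to a state determined by $V_i$. Fix $i<j$ and all chosen edges except $f_{ij}$. The symbol that $A_i$ would give for $f_{ij}$ now depends only on the left endpoint, and that of $A_j$ only on the right endpoint. These two functions form a labeling, once we insert an arbitrary symbol wherever $\bot$ is chosen. So this pair wins with probability at most $\delta$, and $\underline P(X=1)\ge1-k^2\delta$.

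Choose $\delta$ with $k^2\delta<\tau-c$. An outer approximation with error $c$ returns at most $1-\tau$ on YES instances and more than $1-\tau$ on NO instances. This proves (a).

For (b), add the upper bound $P(A_i=\bot\mid V_i)\le1-\varepsilon_i$. Then at least two nodes answer with probability exactly $\tau$, for every $q$. Add a binary child of $W_k$. It takes the observed state $e$ surely if at least two nodes answer, and with probability $(\beta-\tau)/(1-\tau)$ otherwise. If $\tau=1$, the second case never occurs. Then $P_q(e)=\beta$ and

$$P_q(X=1|e)=1-P_q(\text{win})/\beta.$$

The gap becomes $(\tau-k^2\delta)/\beta$, which exceeds $c$ for small $\delta$.

Parts (c) and (d) are proved in Appendix A.2. ∎

## 5 BENCHMARK NETWORK

We compare worst-case errors on a family that can be solved by hand. Take the chain $R\to W\to A_1\to\dots\to A_k$, and add a node $X$ with parents $R,A_1,\dots,A_k$. The nodes of the chain take values in $\mathbb Z_s$. The root $R$ is uniform, and $W$ is uniform whatever the value of $R$. In every row of $A_i$, state $0$ has the pure lower bound $1-\varepsilon_i$ and all other states have lower bound $0$. Finally, $X=1$ exactly when $R+\sum_iA_i\ne0$.

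In every admissible network, $(A_1,\dots,A_k)$ is independent of $R$. So $\underline P(X=1)=1-1/s$. In the LBBN, $X=N$ as soon as some $A_i$ is $N$, and the bound is $(1-1/s)(1-\sigma)$.

CUB returns the exact bound of the enlarged network in which each local distribution may depend on all earlier nodes of a topological order [Wijk et al., 2022, Theorem 3]. Here that order is unique. Each $A_i$ can then use its unassigned mass to cancel the running sum, so the resulting lower bound is at most $(1-1/s)(1-\sigma)$. The earlier nodes are exactly the non-descendants. Hence the same distribution is admissible under epistemic irrelevance, and that relaxation does no better.

Letting $s$ grow gives the first two rows of Table 3.

Table 3: Worst-Case Error Without Evidence, Over All Networks With Given Degrees of Ignorance.

| Method | Error |
|---|---|
| LBBN | at least $\sigma$ |
| CUB with any order; epistemic relaxation | at least $\sigma$ |
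| TLBBN; light variant | at most $\tau\le\sigma^2$ |
| Any polynomial-time outer approximation, unless P = NP | at least $\tau$ |

## 6 CONCLUSIONS

Tracing ignorance to a single origin extends the theorem of Andrade and Sick to arbitrary evidence and general credal networks, and it never loosens their bounds. It reduces the worst-case error from $\sigma$ to $\tau$, which is the limit for polynomial-time outer approximations unless P = NP.

Some questions remain open. For binary networks of logarithmic treewidth with two imprecise nodes, we locate the best achievable error only between $\tau/64$ and $\tau$. The size-independent bound requires $\alpha<1/2$. For very unlikely evidence the a priori bounds become vacuous, which Property 4(b) shows to be unavoidable without further assumptions. We have not evaluated the method empirically.

## A Appendix

### A.1 Proof of the inequalities (8)

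Below, $m$ ranges over the parents of $j$, and "the past" is everything generated before $j$. Recall that $\varepsilon+\alpha\nu=\nu$.

*Nonzero labels.* By Table 2 and (1),

$$\Pr[\lambda_j\ne0\mid\text{past}]=\eta_j(z)\le\varepsilon+\sum_m\alpha_{jm}\mathbf 1[\lambda_m\ne0].$$

Induction on $j$ gives $\Pr[\lambda_j\ne0]\le\varepsilon+\alpha\nu=\nu$.

*Distinct node labels.* Let $\pi_{jk}$ be the probability that $\lambda_j$ and $\lambda_k$ are distinct node labels. It is symmetric, and $\pi_{kk}=0$. We use induction on $\max(j,k)$, so let $j>k$.

Given the past, node $j$ receives label $j$ with probability at most $\varepsilon$. It receives another node label $i$ only if $i$ leads. By (1), this happens with probability at most the total weight of the parents labeled $i$. Restrict to the event that $\lambda_k$ is a node label and to $i\ne\lambda_k$, and take expectations. This gives

$$\pi_{jk}\le\varepsilon\nu+\sum_m\alpha_{jm}\pi_{mk}\le\varepsilon\nu+\alpha\nu^2=\nu^2.$$

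*The label $\infty$.* If all parents of $j$ have label $0$, then $\lambda_j\neq\infty$. Otherwise, let $a$ be the total weight of the parents with node labels, and let $b$ be that of the parents with label $\infty$. The conditional probability of $\lambda_j=\infty$ is at most $\eta_j(z)\le\varepsilon+a+b$.

Suppose that at most one node label occurs among the parents.

- If $a\le b$, this bound is at most $\varepsilon+2b$.
- If $a>b$, the node label $i$ that occurs leads. The conditional probability is then $\eta_j(w^i)\le\varepsilon+b$.

If at least two node labels occur, then for each parent with a node label there is another parent with a different node label.

In all cases, therefore,

$$\Pr[\lambda_j=\infty\mid\text{past}]\le\varepsilon\sum_m\mathbf 1[\lambda_m\ne0]+2\sum_m\alpha_{jm}\mathbf 1[\lambda_m=\infty]+\sum_m\alpha_{jm}\sum_{m'\ne m}\mathbf 1[\lambda_m,\lambda_{m'}\text{ are distinct node labels}],$$

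where $m'$ also ranges over the parents. The expectations of the first and third terms add up to at most $p\varepsilon\nu+p\alpha\nu^2=p\nu^2$. Hence

$$\Pr[\lambda_j=\infty]\le p\nu^2+2\sum_m\alpha_{jm}\Pr[\lambda_m=\infty],$$

and induction on $j$ gives the bound $p\nu^2/(1-2\alpha)$. ∎

### A.2 Proof of Property 4(c) and (d)

*Part (c).* Let $\mu\ge1/2$ be the largest fraction of the edge weight of a loopless graph that lies in a cut. It is NP-hard to approximate $\mu$ within any fixed factor smaller than $17/16$ [Håstad, 2001].

Draw an edge $(v,v')$ according to its weight, with a uniform orientation. Put $V_1=v$, and let $V_2$ be $v$ or $v'$ with equal probability. Represent $V_1$ and $V_2$ by their bits, each bit having all earlier bits as parents. For $i=1,2$, let $A_i\in\{-1,1\}$ be a child of the bits of $V_i$, with both lower bounds equal to $(1-\varepsilon_i)/2$.

Put $\xi=1$ if $V_1=V_2$, and $\xi=-1$ otherwise. Let $X$ be a child of all other nodes, with $X=1$ exactly when $A_1A_2\ne\xi$. The network has logarithmically many nodes and polynomial size.

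A vertex $q$ is a pair of functions $g_1,g_2$ from the vertices of the graph to $\{-1,1\}$. Since $\tau=\varepsilon_1\varepsilon_2$,

$$P_q(X=1)=\tfrac12\big(1-\tau\,\mathbb E[\xi\,g_1(V_1)g_2(V_2)]\big).$$

As $v$ and $v'$ have the same distribution,

$$\mathbb E[\xi\,g_1(V_1)g_2(V_2)]=\Pr[g_1(v)\ne g_2(v')]-\Pr[g_1(v')\ne g_2(v')]\le\Pr[g_1(v)\ne g_1(v')]\le\mu.$$

Equality holds when $g_1=g_2$ describes a maximum cut. So $\underline P(X=1)=(1-\tau\mu)/2$. An outer approximation with error $c$ therefore determines $\mu$ within the factor $1+4c/\tau<17/16$.

*Part (d).* Use the construction of (a) with $k=p-1$ and all $\varepsilon_i=\varepsilon$, modified as follows.

- Delete $W_1,\dots,W_k$.
- Make $V_i$ a child of $W_0$ that shows its list with probability $1/4$, and shows an erasure symbol otherwise.
- Make $X$ a child of $W_0,A_1,\dots,A_k$. It equals $0$ with probability $1/(4p)$ after a win, and equals $1$ in all other cases.

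The in-degree and the moral treewidth are at most $p$. The parent of $V_i$ has weight at most $1/4$, the parent of $A_i$ has weight $0$, and each parent of $X$ has weight at most $1/(4p)$. Thus $\alpha\le1/4$.

In a NO instance, we fix the erasures together with the other edges. The earlier argument then bounds the probability of a win by $k^2\delta$.

In a YES instance, let $A_i$ use its unassigned mass for the correct answer whenever it sees its list. A win then has probability at least

$$\binom k2\Big(\frac\varepsilon4\Big)^2\Big(1-\frac\varepsilon4\Big)^{k-2}\ge\frac{p^2}9\cdot\frac{\varepsilon^2}{16}\cdot\frac34.$$

The values of $\underline P(X=1)$ in the two cases differ by at least $p\varepsilon^2/768-k^2\delta$. This exceeds $p\varepsilon^2/1000$ for small $\delta$. ∎
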